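# Optimal Rates for Three Operator Splitting with a Nonconvex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yurtsever, Mangalick and Sra (2021) analyzed Three Operator Splitting (TOS) for the sum of a differentiable nonconvex loss and two nonsmooth convex terms. They bounded an expected variational inequality error by $O(T^{-1/3})$ after $T$ steps. We determine the optimal rates for this error. When the loss has a Lipschitz gradient, the worst-case rate of TOS with the best fixed step-size is $\Theta(T^{-3/5})$. An anchored variant attains $O(T^{-2/3})$, and no randomized method using gradients and the two separate proximal operators has a better dimension-free rate. The variant adapts to the unknown modulus of continuity of the gradient, and its error is $o(T^{-1/2})$ on every instance of the original theorem. We also obtain the rate $T^{-2/3}$ for smooth losses over two convex sets, without a constraint qualification, and treat stochastic gradients.

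## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+g(x)+h(x).\tag{1}$$
The loss $f$ is continuously differentiable and need not be convex. The terms $g,h$ are proper, closed and convex, and $\operatorname{dom}g$ is bounded. Indicator functions of closed convex sets with $\mathcal G\cap\mathcal H\neq\emptyset$ give the special case
$$\min_{x\in\mathbb R^n}\ f(x)\quad\text{subject to}\quad x\in\mathcal G\cap\mathcal H.\tag{2}$$

The TOS method of Davis and Yin (2017) accesses $g$ and $h$ through their separate proximal operators. The main theorem of Yurtsever, Mangalick and Sra (2021), henceforth YMS, states that a random TOS iterate satisfies the first-order variational inequality of (1), in expectation, up to an error $O(T^{-1/3})$. They prove the same rate for (2), and list sharper bounds for smooth $f$ as an open direction. We settle this question, both for fixed-step TOS and for arbitrary first-order splitting methods.

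**Contributions.** All rates below refer to the error measure of YMS.

▷ For smooth $f$, unmodified TOS attains $O(T^{-3/5})$. No fixed step-size does better (Theorem 1 and Proposition 1).

▷ Our main result is an anchored TOS method whose rate is governed by the modulus of continuity of $\nabla f$ (Theorem 2). It needs no assumption or problem constant beyond those of YMS. Its error is always $o(T^{-1/2})$. It is $O(T^{-(1+\nu)/(2+\nu)})$ for $\nu$-Hölder gradients and $O(T^{-2/3})$ for smooth $f$.

▷ For (2), both infeasibility and nonstationarity can be made $O(T^{-1/2})$, or $O(T^{-2/3})$ for smooth $f$ (Theorem 3). For the stochastic version of (1) with smooth $f$, accuracy $\epsilon$ takes $O(\epsilon^{-3/2})$ steps and $O(\epsilon^{-2})$ samples (Theorem 4). The bounds of YMS are $O(\epsilon^{-3})$ and $O(\epsilon^{-5})$.

▷ The exponent $2/3$ is optimal among all randomized algorithms, for both (1) and (2) (Theorem 5).

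### 1.1 Related Works

The closest work besides YMS is Yurtsever, Gu and Sra (2021), which proves $O(T^{-1/2})$ objective bounds for TOS with convex nonsmooth or stochastic losses. Its one-step estimate also gives our baseline, Theorem 1(a), and we claim no novelty for that argument. Liu and Yin (2019) and Bian and Zhang (2021) analyze nonconvex TOS when a second term is smooth.

The criterion of YMS is a composite form of the *expected variational inequality* later studied by Zhang et al. (2025). If the proximal operator of $g+h$ is available, the extragradient analysis of Nemirovski (2004) gives the rate $O(1/T)$ for smooth $f$. Our lower bound shows that separate access to $g$ and $h$ rules this rate out.

Smoothing methods (Böhm and Wright, 2021; Silveti-Falls, Molinari and Woodstock, 2026) certify stationarity of individual points, with rates $T^{-1/3}$ and $T^{-1/4}$ in their respective measures and oracle models. Pointwise criteria are more demanding, and our results do not replace those guarantees.

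We use several existing ideas. The inner loop is a Halpern iteration, analyzed by Lieder (2021) and applied to monotone TOS by Tran-Dinh (2022). The outer loop follows the hybrid proximal extragradient principle of Solodov and Svaiter (1999), with backtracking in the spirit of Nesterov (2015). The damping in Theorem 3 is inspired by Carmon et al. (2022). The lower bound combines the randomly rotated odd–even chains of Woodworth and Srebro (2016) with a separable nonconvex potential, as in Carmon et al. (2021) and Hinder, Sidford and Sohoni (2020).

**Notation.** Norms are Euclidean. We write $\operatorname{prox}_g(y)=\arg\min_x\{g(x)+\frac12\|x-y\|^2\}$, and $\iota_{\mathcal G}$ for the indicator of $\mathcal G$. We call $f$ *$L$-smooth* if $\nabla f$ is $L$-Lipschitz on $\operatorname{dom}g$.

## 2 Basic Setup: Stationarity in Expectation

For Problem (1) we make the assumptions of Theorem 1 in YMS:

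- (i) $\operatorname{dom}g$ has diameter at most $D$;
- (ii) $g$ is $L_g$-Lipschitz on its domain;
- (iii) $\|\nabla f\|\le G_f$ on $\operatorname{dom}g$;
- (iv) $h$ is $L_h$-Lipschitz on $\mathbb R^n$.

We take $D,G_f>0$ and set $M=G_f+L_h$ and $\bar M=M+L_g$. For Problem (2) we assume only (i) and (iii), and set $M=G_f$.

**Definition 1 (Error).** For $z\in\operatorname{dom}g$ and $w\in\operatorname{dom}\phi$, let
$$\operatorname{gap}(z,w)=\langle\nabla f(z),z-w\rangle+g(z)-g(w)+h(z)-h(w)$$
for Problem (1), and $\operatorname{gap}(z,w)=\langle\nabla f(z),z-w\rangle$ for Problem (2). The error of a random point $z\in\operatorname{dom}g$ is
$$\mathcal E(z)=\sup_{w\in\operatorname{dom}\phi}\mathbb E[\operatorname{gap}(z,w)].$$

For (2) we also track the infeasibility $\mathbb E[\operatorname{dist}(z,\mathcal H)]$. In this notation, the main theorem of YMS reads
$$\mathcal E(z_\tau)\le 4\bar MD\,T^{-1/3}.$$

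**Definition 2 (Modulus of continuity).** For $r\ge0$, let
$$\omega(r)=\sup\{\|\nabla f(x)-\nabla f(x')\|:\ x,x'\in\operatorname{dom}g,\ \|x-x'\|\le r\}.$$

**Observation 1.** *The function $\omega$ is nondecreasing, is at most $2G_f$, and tends to $0$ as $r\to0$. Moreover, $\omega(s)\le\lceil s/r\rceil\,\omega(r)$ for $r>0$.*

*Proof.* The first two claims are immediate. The third is uniform continuity on a bounded set. For the last, divide a segment in $\operatorname{dom}g$ into $\lceil s/r\rceil$ equal pieces. ∎

## 3 Sharp Rates for Nonconvex TOS

A *step* at a point $y$, with direction $u$ and step-size $\gamma$, computes
$$z=\operatorname{prox}_{\gamma g}(y),\qquad x=\operatorname{prox}_{\gamma h}(2z-y-\gamma u),\qquad R_\gamma(y,u):=z-x.\tag{3}$$
Throughout, $T$ counts all steps, including those in inner loops.

> **Algorithm 1 (TOS).** Start at $y_1\in\operatorname{dom}g$. For $t=1,\dots,T$, set
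> $$z_t=\operatorname{prox}_{\gamma g}(y_t),\qquad y_{t+1}=y_t-R_\gamma(y_t,\nabla f(z_t)).$$
> Return $z_\tau$, with $\tau$ uniform on $\{1,\dots,T\}$.

**Theorem 1.** *Apply Algorithm 1 to Problem (1) under (i)–(iv).*

*(a) With $\gamma=D/(M\sqrt T)$, we have $\mathcal E(z_\tau)\le MD/\sqrt T$.*

*(b) If $f$ is $L$-smooth and $\gamma=D/(\bar MT^{2/5})$, then*
$$\mathcal E(z_\tau)\le\Big(7+8\sqrt{LD/\bar M}\Big)\frac{\bar MD}{T^{3/5}}.$$

*Proof sketch.* The error is at most $D^2/(2\gamma T)$ plus $M$ times the mean residual norm. Smoothness forces consecutive residuals to be close on average. Summation by parts then bounds the residuals themselves. Appendix C gives the full proof.

**Proposition 1.** *For every $T\ge1$ and $\gamma>0$, there is an instance in $\mathbb R^2$ with $D=2$, $L_g=0$ and $G_f=L_h=L=1$, together with a start $y_1\in\operatorname{dom}g$, on which Algorithm 1 has $\mathcal E(z_\tau)\ge T^{-3/5}/34$.*

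In these examples, small step-sizes make little progress, while large ones allow negative curvature to sustain an oscillation. Anchoring removes the oscillation.

### 3.1 Anchored TOS

An epoch freezes the gradient and pulls each TOS update toward an anchor $c$. It costs $36W$ steps and two gradient evaluations, where $W\ge1$ is an integer.

> **Epoch$(c,\gamma,W)$.** Set $y^0=c$ and $u=\nabla f(\operatorname{prox}_{\gamma g}(c))$. For $j=0,\dots,36W-2$, set
> $$y^{j+1}=c+\frac{j+1}{j+2}\cdot\frac{W}{W+1}\big(y^j-R_\gamma(y^j,u)-c\big).$$
> Return $y=y^{36W-1}$, $z=\operatorname{prox}_{\gamma g}(y)$ and $d=WR_\gamma(y,\nabla f(z))$.

> **Algorithm 2 (Anchored TOS).** Take $c\in\operatorname{dom}g$ and a budget $T\ge144$. Let $W$ be the largest power of two not exceeding $T/144$. While at least $36W$ steps remain:
>
> 1. Set $\gamma=(D/M)\sqrt{W/T}$ and $(y,z,d)=\text{Epoch}(c,\gamma,W)$.
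> 2. If $\|y-c+d\|\le\frac14\|y-c\|+4\gamma M$, *accept*: record $z$ with weight $\gamma W$ and replace $c$ by $c-d$.
> 3. Otherwise, *reject*: halve $W$.
>
> Return a recorded point $z_\tau$, drawn with probability proportional to its weight.

Define
$$\Lambda_T(\omega)=\inf_{0<r\le D}\ \max\Big\{\frac{MD^2}{rT},\ r\,\omega(r)\Big\}.$$

**Theorem 2 (Main result).** *Consider Problem (1) under (i), (iii) and (iv). Algorithm 2 takes at most $T$ steps and satisfies*
$$\mathcal E(z_\tau)\le 80\min\Big\{\frac{MD}{\sqrt T},\ 23\,\Lambda_T(\omega)\Big\}.$$

*Proof sketch.* An epoch approximately solves the implicit equation $y=c-WR_\gamma(y,\nabla f(z))$. It earns the weight $\gamma W$ of $W$ ordinary steps, but incurs the error $O(\gamma^2M^2)$ only once. Backtracking finds a value of $W$ that $\omega$ permits. Appendix D gives the full proof.

**Corollary 1.** *On every fixed instance, the error of Algorithm 2 is at most $o(T^{-1/2})$. If $\omega(r)\le Lr^\nu$ with $\nu\in(0,1]$, then*
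$$\mathcal E(z_\tau)\le1840\max\Big\{\frac{MD}T,\ L^{\frac1{2+\nu}}\Big(\frac{MD^2}{T}\Big)^{\frac{1+\nu}{2+\nu}}\Big\}.$$
*In particular, the rate is $O(T^{-2/3})$ for smooth $f$.*

*Proof.* Taking $r=A/\sqrt T$ gives $\limsup_T\sqrt T\,\Lambda_T(\omega)\le MD^2/A$ for every $A>0$. For the second claim, take $r=\min\{D,(MD^2/(LT))^{1/(2+\nu)}\}$. ∎

**Remark 1.** Algorithm 2 does not use $\omega$, $L$ or $\nu$. Its analysis also never uses that $\nabla f$ is a gradient, so Theorem 2 holds for any continuous vector field satisfying (iii). We have not optimized the numerical constants.

### 3.2 Extension to Two Constraints

In Problem (2), an epoch that moves far can return a very infeasible point. We damp such epochs and reduce the step-size.

> **Algorithm 3.** Take $c_1\in\mathcal G$, an integer $W\ge1$ and $r\in(0,D]$. Set $\gamma_1=\bar\gamma=r/(16G_f)$ and $K=\lceil18D^2/r^2\rceil+3\lceil\log_2W\rceil$. For $k=1,\dots,K$:
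>
> 1. Compute $(y_k,z_k,d_k)=\text{Epoch}(c_k,\gamma_k,W)$ and $s_k=\|y_k-c_k\|$.
> 2. If $s_k>r$, call the epoch *long*, and set $\theta_k=r/s_k$ and $\gamma_{k+1}=\gamma_k/2$.
> 3. Otherwise call it *short*, and set $\theta_k=1$ and $\gamma_{k+1}=\min\{2\gamma_k,\bar\gamma\}$.
> 4. Set $c_{k+1}=\operatorname{proj}_{\mathcal G}(c_k-\theta_kd_k)$.
>
> Discard the epochs before the first short one. Among the rest, draw $\tau=k$ with probability proportional to $\theta_k\gamma_k$, and return $z_\tau$.

**Theorem 3.** *Consider Problem (2) under (i) and (iii), and suppose $W\omega(r)\le2G_f$. Then a short epoch occurs. After $T=36WK$ steps and $K$ further projections,*
$$\mathbb E[\operatorname{dist}(z_\tau,\mathcal H)]\le\frac{8r}W,\qquad \mathcal E(z_\tau)\le\frac{3G_fr}W.$$

The proof is in Appendix D. The choice $W=1$ is always admissible and makes both bounds $O(T^{-1/2})$. For $L$-smooth $f$ and small $r$, choose $W=\lfloor2G_f/(Lr)\rfloor$. Then $T=\Theta(r^{-3})$, and both bounds are $O(r^2)=O(T^{-2/3})$.

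## 4 Stochastic Anchored TOS

Suppose we can draw independent unbiased estimates of $\nabla f$ with variance at most $\sigma^2$. In each epoch, we replace each of the two gradients by the mean of a fresh batch of $Q$ estimates.

**Theorem 4.** *Consider Problem (1) under (i), (iii) and (iv). Let $r\in(0,D]$ and an integer $W\ge1$ satisfy $W\omega(r)\le2M$. Set*
$$\gamma=\frac r{16M},\qquad K=\Big\lceil\frac{2D^2}{r^2}\Big\rceil,\qquad Q=\max\Big\{1,\Big\lceil\frac{8W^2\sigma^2}{M^2}\Big\rceil\Big\}.$$
*Run $K$ epochs from $c_1\in\operatorname{dom}g$ with $c_{k+1}=c_k-d_k$, and draw $\tau$ uniformly from $\{1,\dots,K\}$. Then $\mathcal E(z_\tau)\le8Mr/W$.*

The proof is in Appendix D. With $\epsilon=8Mr/W$, the sample count is $O(D^2/r^2+\sigma^2D^2/\epsilon^2)$. The choice $W=1$ gives $O(\epsilon^{-2})$ steps and samples. For smooth $f$, the choice $W=\lfloor2M/(Lr)\rfloor$ reduces the number of steps to $O(\epsilon^{-3/2})$.

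## 5 Lower Bounds

A *query* consists of any point of $\mathbb R^n$ and any $\gamma>0$. It returns $f$, $g$, $h$, $\nabla f$, $\operatorname{prox}_{\gamma g}$ and $\operatorname{prox}_{\gamma h}$ at that point. One step costs at most three queries. An algorithm is a sequence of measurable functions of a random seed and the past answers. It must output a point $z\in\operatorname{dom}g$.

**Theorem 5.** *Fix $D,M>0$ and $T\ge1$. In each case below, for sufficiently large $n$, every algorithm making at most $T$ queries has the stated error on some instance satisfying (i)–(iv) with $L_g=0$, $G_f=L_h=M/2$ and $0\in\operatorname{dom}g$.*

*(a) With $f$ continuously differentiable, $\mathcal E(z)\ge MD/(9\sqrt T)$.*

*(b) With $f$ $L$-smooth, for any given $0<L\le M/D$,*
$$\mathcal E(z)\ge\frac1{864}\max\Big\{\frac{MD}T,\ L^{1/3}\Big(\frac{MD^2}T\Big)^{2/3}\Big\}.$$

*(c) Let $\bar\omega:[0,D]\to[0,M]$ be continuous, concave and nondecreasing, with $\bar\omega(0)=0$. If $\nabla f$ may be replaced by a vector field with modulus at most $\bar\omega$, then $\mathcal E(z)\ge\Lambda_T(\bar\omega)/864$.*

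*In (b) and (c), we have $g=\iota_{\mathcal G}$ and $h=G_f\operatorname{dist}(\cdot,\mathcal H)$, and the bound holds for $\mathbb E[\operatorname{gap}(z,w^*)]$ at a point $w^*\in\mathcal G\cap\mathcal H$.*

*Proof sketch.* The two sets enforce alternate links of a chain of hidden coordinates. The chain starts at a positive value, and the last coordinate of the output is nearly zero. An abrupt transition between these values is penalized by $h$, and a gradual one by $f$. Appendix E gives the full proof.

Part (a) is the classical bound of Nemirovski and Yudin (1983), included for completeness. Its instance depends on $T$, so it is consistent with Corollary 1. The last statement of the theorem gives a lower bound on $\mathcal E(z)+G_f\,\mathbb E[\operatorname{dist}(z,\mathcal H)]$ for Problem (2). Hence the common exponent $2/3$ obtained from Theorem 3 is also optimal.

## 6 Conclusions

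For smooth losses, the dimension-free complexity of the YMS criterion is $\Theta(\epsilon^{-3/2})$. Fixed-step TOS needs $\Theta(\epsilon^{-5/3})$ steps, and the earlier guarantee was $O(\epsilon^{-3})$. Three questions are not answered here.

(i) The supremum in $\mathcal E$ is outside the expectation, as in the theorem of YMS. We do not claim these rates for the stronger criterion with the supremum inside.

(ii) For Hölder exponents $0<\nu<1$, we prove optimality for vector fields. Gradient fields might admit better rates.

(iii) Theorems 3 and 4 need a bound on $\omega$ to take $W>1$. Adaptive versions would be useful.

---

## Appendix A. Preliminaries

For a closed proper convex function, both $\operatorname{prox}$ and $2\operatorname{prox}-I$ are nonexpansive. Apart from such standard facts, we use one published result.

**Lemma 1 (Lieder, 2021).** *Let $A:\mathbb R^n\to\mathbb R^n$ be nonexpansive with a fixed point $y^*$, and let $y^{j+1}=\frac1{j+2}y^0+\frac{j+1}{j+2}A(y^j)$. Then $\|y^j-A(y^j)\|\le2\|y^0-y^*\|/(j+1)$ for all $j\ge1$.*

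For a step (3), write $R=z-x$. The optimality conditions of the two proximal problems give $p\in\partial g(z)$ and $q\in\partial h(x)$ with
$$\gamma p=y-z,\qquad \gamma(p+q+u)=R,\qquad y-R=z-\gamma(u+q).\tag{S.1}$$

**Lemma 2.** *The following hold for both problems.*

*(a) If $u=\nabla f(z)+\zeta$, then for all $w\in\operatorname{dom}\phi$,*
$$\gamma\operatorname{gap}(z,w)+\gamma\langle\zeta,z-w\rangle\le\langle R,y-w\rangle-\|R\|^2+\gamma(M+\|\zeta\|)\|R\|.$$

*(b) If $\Delta$ denotes the difference between two steps with the same $\gamma$, then*
$$\|\Delta R\|^2\le\langle\Delta R,\Delta y\rangle-\gamma\langle\Delta u,\Delta x\rangle.$$
*In particular, $R_\gamma(\cdot,u)$ is monotone and $I-R_\gamma(\cdot,u)$ is nonexpansive.*

*(c) $\|R_\gamma(y,u)-R_\gamma(y,u')\|\le\gamma\|u-u'\|$.*

*Proof.* The linear relations (S.1) imply
$$\gamma\langle p,z-w\rangle+\gamma\langle q+u,x-w\rangle=\langle R,x-w+\gamma p\rangle=\langle R,y-w\rangle-\|R\|^2.$$
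By convexity, the left side is at least
$$\gamma\big[\langle u,x-w\rangle+g(z)-g(w)+h(x)-h(w)\big].$$
In Problem (1), replacing $x$ by $z$ changes the bracket by at most $(\|u\|+L_h)\|R\|$. In Problem (2), the four function values vanish and the inner product changes by at most $\|u\|\|R\|$. This proves (a).

The same identity holds for differences of two steps, with $w=0$. Since $\langle\Delta p,\Delta z\rangle\ge0$ and $\langle\Delta q,\Delta x\rangle\ge0$, we obtain (b). Part (c) is nonexpansiveness of $\operatorname{prox}_{\gamma h}$. ∎

## Appendix B. The Key Lemma of Anchored TOS

**Lemma 3.** *Let $(y,z,d)=\mathrm{Epoch}(c,\gamma,W)$ and $r\ge16\gamma M$. Put $s=\|y-c\|$ and $e=y-c+d$.*

*(a) If $W\omega(r)\le2M$, then $\|e\|\le(s+r)/4$.*

*(b) If $\|e\|\le(s+r)/4$, then $\|d\|\le(5s+r)/4$. Moreover, for all $\theta\in(0,1]$ and $w\in\operatorname{dom}\phi$,*
$$\theta\gamma W\operatorname{gap}(z,w)\le\tfrac12\|c-w\|^2-\tfrac12\|c-\theta d-w\|^2+\theta\kappa,\tag{S.2}$$
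*where $\kappa=(5r^2+5rs-28s^2)/64$. We always have $\kappa\le r^2/12$, and $\kappa\le-s^2/4$ if $s\ge r$.*

*Proof.* (a) Let $u$ be the frozen direction, and define
$$A(v)=c+\tfrac W{W+1}\big(v-R_\gamma(v,u)-c\big),$$
$$E(v)=(W+1)(v-A(v))=v-c+WR_\gamma(v,u).$$
By Lemma 2(b), $A$ is a contraction and $E$ is $1$-strongly monotone. Thus $A$ has a fixed point $y^*$, and $\|y-y^*\|\le\|E(y)\|$.

The inner loop is the iteration of Lemma 1 for $A$. Therefore
$$\|E(y)\|\le\frac{2(W+1)}{36W}\|c-y^*\|\le\tfrac19\big(s+\|E(y)\|\big),$$
so $\|E(y)\|\le s/8$.

The two gradients of the epoch are evaluated at points of $\operatorname{dom}g$ at distance at most $s$. Lemma 2(c) and Observation 1 give
$$\|e-E(y)\|\le\gamma W\omega(s)\le(1+s/r)\,2\gamma M\le(r+s)/8.$$
Adding the two estimates proves (a).

(b) First, $\|d\|\le s+\|e\|\le(5s+r)/4$. Lemma 2(a), multiplied by $\theta W$, gives
$$\theta\gamma W\operatorname{gap}(z,w)\le\theta\langle d,c-w\rangle+\theta\langle d,y-c\rangle+\theta\tfrac r{16}\|d\|.$$
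We use $\theta^2\le\theta$ and the identities
$$\theta\langle d,c-w\rangle=\tfrac12\|c-w\|^2-\tfrac12\|c-\theta d-w\|^2+\tfrac{\theta^2}2\|d\|^2,$$
$$\tfrac12\|d\|^2+\langle d,y-c\rangle=\tfrac12(\|e\|^2-s^2).$$
Then (S.2) follows from
$$\tfrac12(\|e\|^2-s^2)+\tfrac r{16}\|d\|\le\frac{s^2+r^2}{16}-\frac{s^2}2+\frac{5rs+r^2}{64}=\kappa.$$
Maximizing over $s$ gives $\kappa\le(5+\frac{25}{112})r^2/64\le r^2/12$. If $s\ge r$, then $\kappa\le-18s^2/64\le-s^2/4$. ∎

## Appendix C. Proofs of Theorem 1 and Proposition 1

### Proof of Theorem 1

Index the quantities in (S.1) by $t$, with $u_t=\nabla f(z_t)$. Since $y_{t+1}=y_t-R_t$,
$$2\langle R_t,y_t-w\rangle=\|y_t-w\|^2-\|y_{t+1}-w\|^2+\|R_t\|^2.$$
Averaging Lemma 2(a) gives
$$\mathcal E(z_\tau)\le\frac{D^2}{2\gamma T}+\frac1T\sum_{t=1}^T\Big(M\|R_t\|-\frac{\|R_t\|^2}{2\gamma}\Big)\le\frac{D^2}{2\gamma T}+\frac{\gamma M^2}2.\tag{S.3}$$
This proves (a).

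For (b), put $\rho=\gamma\bar M=DT^{-2/5}$ and $\ell=\gamma L$. If $\ell>1$, then $T^{1/5}<\sqrt{LD/\bar M}$, and the last bound in (S.3) already gives the claim. Assume therefore that $\ell\le1$. Write
$$S=\sum_{t=1}^T\|R_t\|^2,\qquad \delta_t=R_{t+1}-R_t,\qquad a_t=\gamma(u_t+q_t).$$
We have $\|a_t\|\le\gamma M\le\rho$ and $y_{t+1}=z_t-a_t$. Also,
$$\|y_1-z_1\|^2\le\gamma\big(g(y_1)-g(z_1)\big)\le\gamma L_g\|y_1-z_1\|,$$
so $\|R_1\|=\|y_1-z_1+a_1\|\le\rho$.

*Step 1: the residual varies slowly.* Nonexpansiveness gives $\|z_{t+1}-z_t\|\le\|R_t\|$ and $\|x_{t+1}-x_t\|\le(1+\ell)\|R_t\|$. Lemma 2(b) then yields $\|\delta_t\|^2\le-\langle\delta_t,R_t\rangle+2\ell\|R_t\|^2$. Equivalently,
$$\|R_{t+1}\|^2+\|\delta_t\|^2\le(1+4\ell)\|R_t\|^2.$$
Summing and applying the Cauchy–Schwarz inequality, we obtain
$$\|R_T\|+\sum_{t<T}\|\delta_t\|\le\sqrt{T(\rho^2+4\ell S)}.\tag{S.4}$$

*Step 2: summation by parts.* From $R_{t+1}=z_t-z_{t+1}+a_{t+1}-a_t$, we get
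$$\|R_{t+1}\|^2=\langle R_{t+1},z_t-z_{t+1}\rangle+\langle R_{t+1},a_{t+1}\rangle-\langle R_t,a_t\rangle-\langle\delta_t,a_t\rangle.$$
In the first term, substitute $R_{t+1}=\gamma(p_{t+1}+q_{t+1}+u_{t+1})$. Convexity, smoothness and the identity $z_t-z_{t+1}=x_t-x_{t+1}-\delta_t$ give
$$\begin{aligned}
\langle p_{t+1},z_t-z_{t+1}\rangle&\le g(z_t)-g(z_{t+1}),\\
\langle q_{t+1},z_t-z_{t+1}\rangle&\le h(x_t)-h(x_{t+1})+L_h\|\delta_t\|,\\
\langle u_{t+1},z_t-z_{t+1}\rangle&\le f(z_t)-f(z_{t+1})+\tfrac L2\|R_t\|^2.
\end{aligned}$$
Set $P_t=\gamma\big(f(z_t)+g(z_t)+h(x_t)\big)-\langle R_t,a_t\rangle$. Then
$$\|R_{t+1}\|^2\le P_t-P_{t+1}+\tfrac12\|R_t\|^2+2\rho\|\delta_t\|.\tag{S.5}$$

*Step 3: conclusion.* Since $|P_t-\gamma\phi(z_t)|\le2\rho\|R_t\|$, we have $P_1-P_T\le\rho D+2\rho^2+2\rho\|R_T\|$. Sum (S.5) over $t<T$ and use (S.4):
$$\tfrac12S\le\rho D+3\rho^2+2\rho^2\sqrt T+4\rho\sqrt{\ell TS}\le\rho D+5\rho^2\sqrt T+\tfrac14S+16\rho^2\ell T.$$
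Thus $S\le4\rho D+20\rho^2\sqrt T+64\rho^2\ell T$, which implies
$$\sqrt{S/T}\le D\Big(2T^{-7/10}+\sqrt{20}\,T^{-13/20}+8\sqrt{LD/\bar M}\;T^{-3/5}\Big).$$
By (S.3), $\mathcal E(z_\tau)\le\frac12\bar MDT^{-3/5}+M\sqrt{S/T}$. The claim follows because $\frac12+2+\sqrt{20}<7$. ∎

### Proof of Proposition 1

Let $g$ be the indicator of $[-1,1]\times\{0\}$, and let $h$ be the distance to the line spanned by $(\cos\alpha,\sin\alpha)$. We choose $\alpha\in(0,\pi/2)$ below and compare with $w=0$.

*Case $\gamma\le T^{-2/5}$.* Take $f=0$, $\sin\alpha=\frac12T^{-3/5}$ and $y_1=(1,0)$. The first coordinate of any subgradient of $h$ has absolute value at most $\sin\alpha$. By (S.1), the first coordinate of $z_t$ is therefore at least $1-T\gamma\sin\alpha\ge\frac12$. Hence $\operatorname{gap}(z_t,0)=h(z_t)\ge T^{-3/5}/4$.

*Case $\gamma>T^{-2/5}$.* Put $\ell=\min\{\gamma,1\}$ and take
$$f(x)=-\frac{\ell}{2\gamma}\|x\|^2,\qquad\cos^2\alpha=\frac1{1+\ell}.$$
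At $y_t=(a_t,b_t)$ with $|a_t|\le1$, the argument of $\operatorname{prox}_{\gamma h}$ is $((1+\ell)a_t,-b_t)$. If this point is within distance $\gamma$ of the line, the proximal operator projects it onto the line, and the update is
$$a_{t+1}=a_t-b_t\sin\alpha\cos\alpha,\qquad b_{t+1}=b_t+a_{t+1}\tan\alpha.$$
Let $A=\ell/3$, and define $\vartheta\in(0,\pi/2)$ by $2\sin(\vartheta/2)=\sin\alpha$. The recursion has the solution
$$a_t=A\cos\big((t-\tfrac32)\vartheta\big),\qquad b_t=\frac{A}{\cos\alpha}\sin\big((t-1)\vartheta\big).$$
Along this solution, $|a_t|\le1$ and the distance in question is at most $A(\sqrt{\ell(1+\ell)}+1)\le\ell\le\gamma$. So it is a TOS trajectory, and it starts in $\operatorname{dom}g$.

Since $\sin\alpha\ge\sqrt{\ell/2}\ge2A$,
$$\operatorname{gap}(z_t,0)=|a_t|\sin\alpha-\frac\ell\gamma a_t^2\ge\frac{|a_t|\sin\alpha}2\ge\frac{a_t^2\sin\alpha}{2A}.$$
Furthermore,
$$\sum_{t=1}^T\cos((2t-3)\vartheta)=\cos\vartheta+\frac{\sin(2(T-1)\vartheta)}{2\sin\vartheta}\ge-\frac T2.$$
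Indeed, the fraction is negative only if $2(T-1)\vartheta>\pi$, and then it is at least $-\pi/(4\vartheta)\ge-T/2$. Thus the mean of $a_t^2$ is at least $A^2/4$, and
$$\mathcal E(z_\tau)\ge\frac{A\sin\alpha}8\ge\frac{\ell^{3/2}}{24\sqrt2}\ge\frac{T^{-3/5}}{34}.\qquad∎$$

## Appendix D. Proofs of Theorems 2, 3 and 4

### Proof of Theorem 2

The acceptance test is the inequality $\|e\|\le(s+r)/4$ with $r=16\gamma M=16D\sqrt{W/T}$. Since $\omega\le2M$, Lemma 3(a) shows that no epoch with $W=1$ is rejected.

Let $W_0$ and $W_*\ge1$ be the initial and final values of $W$. The rejected epochs and the unused budget together amount to at most
$$36(W_0+W_0/2+\dots+W_*)\le72W_0\le T/2$$
steps. The accepted epochs, indexed by $k$, therefore satisfy $T/72\le\sum_kW_k\le T/36$.

The anchor moves only after accepted epochs. Summing (S.2) over them with $\theta=1$ gives
$$\sum_k\gamma_kW_k\operatorname{gap}(z_k,w)\le\frac{D^2}2+\frac{256D^2}{12T}\sum_kW_k\le1.1\,D^2.$$
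The total weight is at least $(D/M)\sqrt{W_*/T}\cdot T/72$. Hence
$$\mathcal E(z_\tau)\le80V,\qquad V:=\frac{MD}{\sqrt{W_*T}}\le\frac{MD}{\sqrt T}.$$

It remains to show that $V\le23\Lambda_T(\omega)$. If $W_*=W_0$, then $W_*>T/288$, so $V\le17MD/T\le17\Lambda_T(\omega)$.

Otherwise, an epoch with $W=2W_*$ was rejected. Put $\rho=D\sqrt{W_*/T}$. Lemma 3(a) and Observation 1 imply
$$M/W_*<\omega(16\sqrt2\rho)\le23\,\omega(\rho).$$
Consequently,
$$V=\frac{MD^2}{\rho T}=\frac{M\rho}{W_*}\le23\rho\,\omega(\rho).$$
For $r\le\rho$, this gives $V\le MD^2/(rT)$. For $r\ge\rho$, it gives $V\le23r\omega(r)$. Taking the infimum over $r$ completes the proof. ∎

### Proof of Theorem 3

Lemma 3 applies to every epoch because $\gamma_k\le\bar\gamma$. Fix $w\in\mathcal G\cap\mathcal H$. Projection onto $\mathcal G$ does not increase the distance to $w$, so
$$\theta_k\gamma_kW\operatorname{gap}(z_k,w)\le\tfrac12\|c_k-w\|^2-\tfrac12\|c_{k+1}-w\|^2+\begin{cases}-r^2/4&\text{if $k$ is long},\\ r^2/12&\text{if $k$ is short}.\end{cases}\tag{S.6}$$

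*The initial long epochs.* Let $k_0\le K$ be the length of the initial run of long epochs, and let $m=\lceil\log_2W\rceil$. Suppose $k_0>m$. For $k\le k_0$ we have $\gamma_k=2^{1-k}\bar\gamma$, so $W\sum_{m<k\le k_0}\gamma_k\le2\bar\gamma$. Summing (S.6) over these indices and using $\operatorname{gap}\ge-G_fD$ gives
$$(k_0-m)r^2/4\le D^2/2+rD/8\le D^2.$$
Thus $k_0\le m+4D^2/r^2$ in all cases, and
$$K-3k_0\ge6D^2/r^2.$$
In particular, epoch $k_0+1$ exists and is short.

*Nonstationarity.* Among the epochs $k>k_0$, let $n_1$ count the long ones. Let $n_2$ count the short ones with $\gamma_k<\bar\gamma$, and $n_3$ the short ones with $\gamma_k=\bar\gamma$. The step-size cannot double more often than it halves, so $n_2\le n_1+k_0$. Therefore
$$n_2+n_3-3n_1=2n_3+2(n_2-n_1)-(K-k_0)\le2n_3-6D^2/r^2.$$
Summing (S.6), we get
$$\sum_{k>k_0}\theta_k\gamma_kW\operatorname{gap}(z_k,w)\le\frac{D^2}2+\frac{r^2}{12}(n_2+n_3-3n_1)\le\frac{n_3r^2}6.$$
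The sum $\sum_{k>k_0}\theta_k\gamma_kW$ is positive and at least $n_3\bar\gamma W$. Hence $\mathcal E(z_\tau)\le r^2/(6\bar\gamma W)\le3G_fr/W$.

*Infeasibility.* Let $\Sigma_{\rm s}$ and $\Sigma_{\rm l}$ be the sums of $\gamma_k$ over the short and the long epochs $k>k_0$. Summing the increments $\gamma_{k+1}-\gamma_k$ gives
$$-\gamma_{k_0+1}\le\Sigma_{\rm s}-\Sigma_{\rm l}/2.$$
Since $\gamma_{k_0+1}\le\Sigma_{\rm s}$, we obtain $\Sigma_{\rm l}\le4\Sigma_{\rm s}$.

The point $z_k-d_k/W$ lies in $\mathcal H$, and Lemma 3(b) gives $\theta_k\|d_k\|\le3r/2$. Thus
$$\mathbb E[\operatorname{dist}(z_\tau,\mathcal H)]\le\frac{3r}{2W}\cdot\frac{\Sigma_{\rm s}+\Sigma_{\rm l}}{\Sigma_{\rm s}}\le\frac{8r}W.\qquad∎$$

### Proof of Theorem 4

Let $\zeta$ and $\zeta'$ be the errors of the first and second batch means in an epoch. Put
$$\tilde r=r+16\gamma W(\|\zeta\|+\|\zeta'\|).$$
The inner loop still uses a fixed direction, so the proof of Lemma 3(a) gives
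$$\|e\|\le(s+r)/4+\gamma W(\|\zeta\|+\|\zeta'\|)\le(s+\tilde r)/4.$$
Also, $\gamma(M+\|\zeta'\|)\le\tilde r/16$. Starting from Lemma 2(a) with error $\zeta'$, the proof of Lemma 3(b) yields
$$\gamma W\big[\operatorname{gap}(z,w)+\langle\zeta',z-w\rangle\big]\le\tfrac12\|c-w\|^2-\tfrac12\|c-d-w\|^2+\tilde r^2/12.$$
The second batch is drawn after $z$ is determined, so $\mathbb E\langle\zeta',z-w\rangle=0$ for fixed $w$. Moreover,
$$\mathbb E\tilde r^2\le2r^2\Big(1+\frac{4W^2\sigma^2}{M^2Q}\Big)\le3r^2.$$
Averaging over the epochs gives
$$\mathcal E(z_\tau)\le\frac{D^2/(2K)+r^2/4}{\gamma W}\le\frac{8Mr}W.\qquad∎$$

## Appendix E. Proof of Theorem 5

Let $B$ be the ball of radius $D/2$ about the origin. Fix a smooth cutoff $\chi$ that equals $1$ near $B$ and is supported in $2B$. For an integer $N$ specified below, let $v_1,\dots,v_N$ be a uniformly random orthonormal family, independent of the seed. Set
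$$a=\frac D{2\sqrt N},\qquad\xi_i(x)=\langle v_i,x\rangle,\qquad w^*=a\sum_{i=1}^Nv_i\in B.$$

Suppose $\pi$ is a function of the seed and $v_1,\dots,v_j$, and let $i>j$. Conditionally, $v_i$ is uniform on the unit sphere of a space of dimension $n-j$. Chebyshev's inequality gives, for $\delta>0$,
$$\mathbb P\big(\pi\in2B,\ |\xi_i(\pi)|>\delta\big)\le\frac{D^2}{(n-N)\delta^2}.\tag{S.7}$$
We will bound the mean of $\operatorname{gap}(z,w^*)$ over both the family and the seed. Some fixed family then satisfies the same bound.

### Parts (b) and (c)

In (b), put $\bar\omega(t)=Lt$, so that the claimed bound is $\Lambda_T(\bar\omega)/864$. Let $r$ be the largest number in $(0,D]$ with $r^2\bar\omega(r)\le MD^2/T$. Then
$$r\ge\frac D{\sqrt T},\qquad\Lambda_T(\bar\omega)\le\frac{MD^2}{rT},\qquad r\bar\omega(r)=\frac{MD^2}{rT}\ \text{ if }r<D.\tag{S.8}$$
Take $N=2T+1$ and $\delta=a^2/(100r\sqrt N)$. Note that $a\le r$ and $\delta<a/6$.

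*Step 1: the instance.* Put $\xi_0\equiv a$ and consider the constraints
$$\xi_{i-1}(x)-\xi_i(x)\le2\delta,\qquad i=1,\dots,N.$$
Let $\mathcal G$ consist of the points of $B$ satisfying the constraints with even $i$. Define $\mathcal H$ in the same way with odd $i$. Then $0\in\mathcal G$ and $w^*\in\mathcal G\cap\mathcal H$. Set $g=\iota_{\mathcal G}$ and $h=\frac M2\operatorname{dist}(\cdot,\mathcal H)$. Their values and proximal operators at a point are determined by its projections onto the two sets.

Define
$$\beta(t)=\max\{0,\tfrac a3-|t-\tfrac a2|\},\qquad\Gamma(t)=\int_0^t\beta,\qquad b(x)=\sum_{i=1}^N\beta(\xi_i(x))v_i.$$
The field $b$ is $1$-Lipschitz and satisfies $\|b\|\le D/6$. Since $a-t\ge\beta(t)$ on the support of $\beta$,
$$\langle-b(x),x-w^*\rangle=\sum_i\beta(\xi_i(x))(a-\xi_i(x))\ge\|b(x)\|^2.\tag{S.9}$$

For (b), take $f=-L\chi\sum_{i=1}^N\Gamma(\xi_i)$. On $B$, its gradient is $-Lb$, which is $L$-Lipschitz and has norm at most $M/6$.

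For (c), take the field
$$F=-\chi\,\frac{\bar\omega(r)}{2}\,\frac b{\max\{r,\|b\|\}}.$$
On $B$, it is $-\bar\omega(r)/(2r)$ times the projection of $b$ onto the ball of radius $r$. Its norm is at most $M/2$. Its modulus at $t$ is at most $\frac{\bar\omega(r)}{2r}\min\{t,2r\}$, which is at most $\bar\omega(t)$ by concavity and monotonicity.

In both cases, (S.9) shows that $\operatorname{gap}(z,w^*)\ge h(z)\ge0$ for all $z\in\mathcal G$.

*Step 2: every $z\in\mathcal G$ with $|\xi_N(z)|\le\delta$ satisfies*
$$\operatorname{gap}(z,w^*)\ge\frac{MD^2}{432\,rT}.\tag{S.10}$$
If $\|b(z)\|>r$, then $r<D$. By (S.9), the gap is at least $r\bar\omega(r)/2$, and (S.8) gives the claim.

Now suppose $\|b(z)\|\le r$. Write $\xi_i=\xi_i(z)$, and define $\eta\in\mathbb R^N$ by $\eta_i=\max\{\xi_{i-1}-\xi_i,0\}$. We use a discrete form of the Modica–Mortola transition estimate. Because $\beta$ is nonnegative and $1$-Lipschitz,
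$$\frac{a^2}9=\Gamma(\xi_0)-\Gamma(\xi_N)\le\sum_{i=1}^N\Big(\beta(\xi_i)\eta_i+\frac{\eta_i^2}2\Big)\le r\|\eta\|+\frac{\|\eta\|^2}2.$$
Since $a\le r$ and $\frac1{10}+\frac1{200}<\frac19$, this forces $\|\eta\|\ge a^2/(10r)$.

For even $i$, we have $\eta_i\le2\delta$. For odd $i$, we have
$$\eta_i\le2\delta+|\langle v_{i-1}-v_i,\ z-\operatorname{proj}_{\mathcal H}z\rangle|,\qquad v_0:=0.$$
The vectors $v_{i-1}-v_i$ with odd $i$ are orthogonal and have norm at most $\sqrt2$. Hence
$$\|\eta\|\le2\delta\sqrt N+\sqrt2\operatorname{dist}(z,\mathcal H)=\frac{a^2}{50r}+\sqrt2\operatorname{dist}(z,\mathcal H).$$
It follows that $\operatorname{dist}(z,\mathcal H)\ge a^2/(18r)\ge D^2/(216\,rT)$. This proves (S.10).

*Step 3: the last coordinate stays hidden.* Run the algorithm against a truncated oracle. It answers query $t$ using only the constraints and the summands with indices $i\le2t$. Denote the truncated sets by $\mathcal G_t\supseteq\mathcal G$ and $\mathcal H_t\supseteq\mathcal H$; both are subsets of $B$. By induction, apart from the seed:

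- the query point $y_t$ depends only on $v_1,\dots,v_{2t-2}$;
- $\operatorname{proj}_{\mathcal H_t}y_t$ depends only on $v_1,\dots,v_{2t-1}$;
- $\operatorname{proj}_{\mathcal G_t}y_t$ depends only on $v_1,\dots,v_{2t}$;
- the output depends only on $v_1,\dots,v_{2T}$.

By (S.7) and a union bound, for large $n$ the following event has probability at least $1/2$: each of these points that lies in $2B$ has $|\xi_i|\le\delta$ at every index beyond those listed for it.

On this event, each truncated projection satisfies all the omitted constraints of its set, so it equals the true projection. The omitted summands of $f$ and $b$ vanish at $y_t$ if $y_t\in2B$, and the cutoff vanishes near $y_t$ otherwise. All answers therefore agree with the true oracle, and the two runs coincide. In particular, the true output has $|\xi_N(z)|\le\delta$.

The gap is always nonnegative, so (S.8) and (S.10) give $\mathbb E[\operatorname{gap}(z,w^*)]\ge\Lambda_T(\bar\omega)/864$.

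### Part (a)

Take $N=T+1$, $\delta=a/(12N)$, $g=\iota_B$ and $h=0$. Let
$$f_0=\tfrac M2\max_{1\le i\le N}(a-\xi_i-4i\delta).$$
Let $f$ be $\chi$ times the convolution of $f_0$ with a smooth probability density supported in the ball of radius $\delta$. On $B$, this function is convex, has gradient norm at most $M/2$, and differs from $f_0$ by at most $M\delta/2$.

Answer query $t$ with the maximum restricted to $i\le t$. Then $y_t$ depends only on the seed and $v_1,\dots,v_{t-1}$. If $|\xi_i(y_t)|\le\delta$ for all $i\ge t$, term $t$ dominates all later terms within distance $\delta$ of $y_t$, so the answer is correct. It is also correct if $y_t\notin2B$.

By (S.7), with probability tending to one as $n\to\infty$, all answers are correct and $|\xi_N(z)|\le\delta$. On that event,
$$\operatorname{gap}(z,w^*)\ge f(z)-f(w^*)\ge\tfrac M2(a-4N\delta)=\frac{MD}{6\sqrt{T+1}}\ge\frac{MD}{6\sqrt{2T}}.$$
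The gap is always at least $-MD/2$, and $6\sqrt2<9$. The claim follows for large $n$. ∎
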